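# Multi-dimensional Tensor Sketch: A Short Proof of the Exact Recovery Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-dimensional tensor sketch (MTS) of Shi and Anandkumar compresses a tensor $\mathcal T$ to shape $m_1\times\cdots\times m_N$ by hashing each mode separately. Their main theorem asserts that every entry is recovered without bias and with variance at most $\|\mathcal T\|_F^2/(m_1\cdots m_N)$. This variance bound is false, already for a matrix with one nonzero entry, so the theorem cannot be proved as stated. We prove unbiasedness and an exact variance formula, for every order, from a single orthogonality relation. The formula implies the weaker bound given in a later version of their paper. It also shows that the original bound holds on average over the entries, up to an explicit factor. The same proof gives the original bound at every entry once the hash is replaced by Pagh's additive hash. Some such change is necessary: no mode-wise linear sketch attains that bound in general, whatever the decoder.

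## 1. Introduction

A sketch replaces a large array by a small random summary from which its entries can be estimated. For a vector $x$, count sketch (CS) with $c$ buckets gives unbiased estimates of variance at most $\|x\|_2^2/c$ (Charikar et al., 2002). For a tensor, it is useful for the summary to be a tensor of the same order, so that products and contractions can be computed on it directly.

Shi & Anandkumar (2019) introduce MTS for this purpose. It has $M=m_1\cdots m_N$ buckets. Their Theorem 2.1 states that the recovered tensor $\hat{\mathcal T}$ is unbiased and satisfies

$$\mathbf{Var}(\hat{\mathcal T}_i)\le \|\mathcal T\|_F^2/M\qquad\text{for every }\mathcal T\text{ and every index }i. \tag{1}$$

**Inequality (1) is false.** Two indices that differ in only one mode need to collide in only that mode, and this is far more likely than $1/M$. A later version of the paper (Shi & Anandkumar, 2020) recognizes this effect and replaces (1) by a bound involving norms of subtensors.

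**Main contributions:** We give a proof, a few lines long, of the exact mean and variance of MTS (Theorem 2.1). The recovered entry is a linear combination of pairwise orthogonal random variables, one of which is the constant $1$. Unbiasedness is orthogonality to that constant, and the variance formula is Pythagoras' theorem. The proof uses no earlier result on sketching. It shortens the classical count sketch calculation and is not a new method; Section 4 makes the comparison.

We then determine what survives of (1). Table 1 summarizes the results.

Table 1: Recovery variance for $\|\mathcal T\|_F=1$, input shape $n_1\times\cdots\times n_N$ and sketch shape $m_1\times\cdots\times m_N$.

| Sketch | Quantity | Value |
|---|---|---|
| MTS | Worst case | Exactly $1/\min_k m_k$, if all $n_k\ge2$ |
| MTS | Average over entries | At most $M^{-1}\prod_k\big(1+\frac{m_k-1}{n_k}\big)$ |
| Any unbiased mode-wise linear sketch | Worst case | At least $1/(4m_k)$, if $n_k\ge 2m_k$ |
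| Additive hash | Worst case | At most $1/M$ |

## 2. Multi-dimensional Tensor Sketch

This section fixes the notation, states the variance formula, and gives a counterexample to (1).

### 2.1. Tensor

Write $[n]=\{1,\dots,n\}$. A tensor $\mathcal T\in\mathbb R^{n_1\times\cdots\times n_N}$ has entries $\mathcal T_i$, where $i=(i_1,\dots,i_N)$ ranges over $I=[n_1]\times\cdots\times[n_N]$. Its Frobenius norm is given by $\|\mathcal T\|_F^2=\sum_i\mathcal T_i^2$.

A **subtensor of order $p$** is obtained by fixing $N-p$ coordinates. The **contraction** $\mathcal T(A_1,\dots,A_N)$ with matrices $A_k\in\mathbb R^{n_k\times m_k}$ has entry $\sum_j\mathcal T_j\prod_k(A_k)_{j_k,t_k}$ at position $t$.

### 2.2. Count Sketch

Let $h$ be a random map from $I$ to a finite set of buckets, and let $s_k:[n_k]\to\{\pm1\}$ be random sign functions. Throughout, $h,s_1,\dots,s_N$ are mutually independent and

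$$\mathbf E[s_k(a)s_k(b)]=0\qquad(a\ne b). \tag{2}$$

Put $s(j)=s_1(j_1)\cdots s_N(j_N)$. The sketch $\mathcal Y$ and the recovered tensor $\hat{\mathcal T}$ are

$$\mathcal Y_t=\sum_{j:\,h(j)=t}s(j)\,\mathcal T_j,\qquad \hat{\mathcal T}_i=s(i)\,\mathcal Y_{h(i)}. \tag{3}$$

For $N=1$ and a 2-wise independent $h$, this is CS.

### 2.3. Recovery from MTS

MTS is the case $h(j)=(h_1(j_1),\dots,h_N(j_N))$, where the maps $h_k:[n_k]\to[m_k]$ are independent and

$$\Pr[h_k(a)=h_k(b)]=1/m_k\qquad(a\ne b). \tag{4}$$

Conditions (2) and (4) hold for fully random functions and for 2-wise independent ones. The decoder in (3) is the entrywise decoder of Shi & Anandkumar (2019). Their compact form of it is written with inverses of rectangular hash matrices, which become transposes in the later version.

**Theorem 2.1 (Exact recovery analysis).** For every tensor $\mathcal T$ and index $i$, the estimator (3) satisfies

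$$\mathbf E[\hat{\mathcal T}_i]=\mathcal T_i,\qquad \mathbf{Var}(\hat{\mathcal T}_i)=\sum_{j\ne i}\mathcal T_j^2\,\Pr[h(j)=h(i)]. \tag{5}$$

In particular, for MTS,

$$\mathbf{Var}(\hat{\mathcal T}_i)=\sum_{j\ne i}\mathcal T_j^2\prod_{k:\,j_k\ne i_k}\frac1{m_k}. \tag{6}$$

The proof is in Appendix A.1. Since (6) is an identity, it is at least as strong as any valid variance bound for MTS. Three consequences are derived in Appendix A.2.

**Corollary 2.2 (MTS variance bounds).** The MTS estimator has the following properties.

(a) For every $i$,
$$\frac{\|\mathcal T\|_F^2-\mathcal T_i^2}{M}\le\mathbf{Var}(\hat{\mathcal T}_i)\le\frac{\|\mathcal T\|_F^2-\mathcal T_i^2}{\min_k m_k}.$$
If all $n_k\ge2$, each bound is attained by a tensor whose only nonzero entry lies at some $j\neq i$.

(b) Suppose all $m_k=m$, and let $T_p$ be the largest Frobenius norm of a subtensor of order $p$. Then
$$\mathbf{Var}(\hat{\mathcal T}_i)\le\sum_{p=1}^N\binom Np\frac{T_p^2}{m^p}.$$

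(c) On average over the entries,
$$\frac1{|I|}\sum_{i\in I}\mathbf{Var}(\hat{\mathcal T}_i)\le\frac{\|\mathcal T\|_F^2}{M}\prod_{k=1}^N\Big(1+\frac{m_k-1}{n_k}\Big).$$

By (a), the reverse of (1) holds at every zero entry of $\mathcal T$. By (c), a bound close to (1) holds on average whenever $\sum_k m_k/n_k$ is small, with no assumption on the data.

Part (b) is the revised theorem of Shi & Anandkumar (2020, Theorem 3.1), namely $\mathbf{Var}(\hat{\mathcal T}_i)=O(\sum_pT_p^2/m^p)$, with explicit constants. The constant in that statement must depend on $N$, as shown in Appendix A.2.

### 2.4. Example: A Matrix with One Nonzero Entry

Take $N=2$, $n_1,n_2\ge2$ and $m_1=m_2=m\ge2$. Let $\mathcal T_{12}=1$ and let all other entries be zero. Directly from (3),

$$\hat{\mathcal T}_{11}=s_2(1)\,s_2(2)\,\mathbf 1[h_2(1)=h_2(2)].$$

This has mean $0$ and variance $1/m$, whereas (1) asserts a variance of at most $1/m^2$. In order $N$, the same example exceeds (1) by the factor $m^{N-1}$, so no constant factor repairs the bound.

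The gap in the original proof is in Equations (19)–(21) of Shi & Anandkumar (2019). They use the collision probability $1/(m_1m_2)$, which is correct only for entries outside both the row and the column of the queried entry. The proofs of their Theorems 3.2 and B.4 also use (1). We make no claim about those two statements.

## 3. Recovering the Original Bound

One might hope to obtain (1) from better hash functions or a better decoder. We show that this is impossible as long as each mode is compressed separately, and then give a change that does suffice.

### 3.1. Mode-wise Sketching

MTS has the form $\mathcal T(A_1,\dots,A_N)$, with $(A_k)_{a,t}=s_k(a)\mathbf 1[h_k(a)=t]$. The next result covers every sketch of this form.

**Theorem 3.1 (Lower bound for mode-wise sketches).** Let $A_k\in\mathbb R^{n_k\times m_k}$ be random matrices with any joint distribution that does not depend on $\mathcal T$. Let $\tilde{\mathcal T}$ be any measurable function of these matrices and of $\mathcal T(A_1,\dots,A_N)$. Suppose that

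$$\mathbf E[(\tilde{\mathcal T}_i-\mathcal T_i)^2]\le C\|\mathcal T\|_F^2\qquad\text{for all }\mathcal T\text{ and }i.$$

Then $C\ge1/(4m_k)$ for every $k$ with $n_k\ge2m_k$.

The proof is in Appendix A.3. Theorem 3.1 rules out (1) for every unbiased sketch of this form as soon as some mode has $n_k\ge2m_k$ and $M>4m_k$. Together with Corollary 2.2(a), it shows that MTS is worst-case optimal in this class up to a factor of $4$ when every mode is at least halved.

### 3.2. Additive Hashing

Index the buckets by the group $G=\mathbb Z_{m_1}\times\cdots\times\mathbb Z_{m_N}$, so that the sketch keeps its shape. Let $g_k:[n_k]\to G$ be independent random maps such that $g_k(a)-g_k(b)$ is uniform on $G$ for $a\ne b$. For example, 2-wise independent maps have this property. In (3), use

$$h(j)=g_1(j_1)+\cdots+g_N(j_N). \tag{7}$$

This is the hash of Pagh (2012) and Pham & Pagh (2013), written over a product of cyclic groups. The MTS hash is also such a sum, but its $k$th term takes values only in the $k$th factor of $G$.

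**Theorem 3.2 (Recovery analysis for the additive hash).** With the hash (7), the estimator (3) is unbiased and

$$\mathbf{Var}(\hat{\mathcal T}_i)=\frac{\|\mathcal T\|_F^2-\mathcal T_i^2}{m_1\cdots m_N}.$$

Moreover, if tensors $\mathcal A$ and $\mathcal B$ of order $N$ are sketched independently in this way, the convolution of their sketches over $G$ is a sketch of the same kind of the Kronecker product $\mathcal A\otimes\mathcal B$.

The proof is in Appendix A.4. This sketch satisfies (1) in full. It still stores one hash table and one sign table per mode, and it keeps the convolution rule for Kronecker products. It gives up the form $\mathcal T(A_1,\dots,A_N)$, as Theorem 3.1 requires.

## 4. Related Work

Cancelling cross terms with random signs goes back to Alon et al. (1999), and Charikar et al. (2002) combine it with hashing into buckets. Products of sign functions appear in Indyk & McGregor (2008).

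The closest earlier proof is that of Pagh (2012, Theorem 2), for matrices with an additive hash. The calculation of Shi & Anandkumar (2019) follows the same outline. Both treat order two, compute the mean, split off the queried entry, argue that the covariances vanish, and sum the variances of the remaining terms. Pagh's covariance step also invokes 3-wise independence of the hash. Our proof rests on the same cancellation. It merges the mean and covariance steps into one relation, assumes nothing about the distribution of the hash, and covers all orders without induction or cases. Theorem 3.2 is essentially Pagh's result.

Shi & Anandkumar (2020) describe the extra collisions within rows and columns, and note the worst-case variance $\|\mathcal T\|_F^2/m$ for data concentrated on one fibre. The phenomenon behind Section 2.4 is therefore their observation. Our comparison with that version concerns the theorem and remarks in its main text, not the proof in its appendix. Cao & Liu (2021) compare the mode-wise sketch with additive-hash sketches experimentally.

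Iwen et al. (2019) study general mode-wise embeddings. Theorem 3.1 applies a standard device, testing an estimator on Gaussian input, to a single fibre. Minton & Price (2014) prove lower bounds for point queries from general linear sketches.

## 5. Conclusion

One orthogonality relation determines the mean and variance of MTS. The estimator is unbiased, but its worst-case variance is governed by the smallest sketching dimension and not by the product of the dimensions. The product governs the average error of MTS under strong compression, and the error at every entry once the hash is made additive.

## A. Proofs

### A.1. Analysis of the recovery error

**Proof of Theorem 2.1.** Fix $i$ and put $w_j=s(i)s(j)\mathbf 1[h(j)=h(i)]$. Then $w_i=1$, and (3) gives

$$\hat{\mathcal T}_i-\mathcal T_i=\sum_{j\ne i}\mathcal T_jw_j.$$

The $w_j$ are pairwise orthogonal. Indeed, if $j\ne l$, choose $k$ with $j_k\ne l_k$. Since $s(i)^2=1$, the product $w_jw_l$ is $s_k(j_k)s_k(l_k)$ times a factor independent of $s_k$, so it has mean zero by (2).

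The displayed sum is therefore orthogonal to $w_i=1$, which is unbiasedness. By Pythagoras' theorem, its mean square is

$$\sum_{j\ne i}\mathcal T_j^2\,\mathbf E[w_j^2]=\sum_{j\ne i}\mathcal T_j^2\,\Pr[h(j)=h(i)].$$

For MTS, independence of the $h_k$ and (4) give $\Pr[h(j)=h(i)]=\prod_{k:\,j_k\ne i_k}1/m_k$. $\square$

### A.2. Analysis of the MTS variance bounds

**Proof of Corollary 2.2.** (a) Every product in (6) is nonempty, so it lies between $1/M$ and $1/\min_km_k$. The first value occurs when $j$ differs from $i$ in every mode. The second occurs when $j$ differs from $i$ only in one mode with smallest $m_k$.

(b) Group the terms of (6) by the set $S=\{k:j_k\ne i_k\}$. If $|S|=p$, the group lies in the subtensor of order $p$ defined by $j_k=i_k$ for $k\notin S$. It therefore contributes at most $T_p^2/m^p$. There are $\binom Np$ such sets.

(c) Sum (6) over $i$. The coefficient of each $\mathcal T_j^2$ is

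$$\prod_k\Big(1+\frac{n_k-1}{m_k}\Big)-1=\frac{|I|}{M}\prod_k\Big(1+\frac{m_k-1}{n_k}\Big)-1.$$

Drop the $-1$ and divide by $|I|$. $\square$

**Dependence on the order.** Let all $m_k=m\ge2$ and $i=(1,\dots,1)$. Let $\mathcal T$ equal $1$ at the $N$ indices obtained by changing one coordinate of $i$ to $2$, and $0$ elsewhere. By (6), the variance at $i$ is $N/m$. A subtensor of order $p\ge1$ contains $p$ ones if it contains $i$, and at most one otherwise, so $T_p^2=p$. Hence $\sum_pT_p^2/m^p\le m/(m-1)^2\le4/m$, and the constant in $O(\sum_pT_p^2/m^p)$ is at least $N/4$.

### A.3. Analysis of mode-wise sketches

**Proof of Theorem 3.1.** By symmetry take $k=1$, and write $m=m_1$. Let $x\in\mathbb R^{2m}$ be a standard Gaussian vector, independent of the matrices. Set $\mathcal T_{a,1,\dots,1}=x_a$ for $a\in[2m]$, and set all other entries to zero. Let $\tilde x$ consist of the corresponding $2m$ entries of $\tilde{\mathcal T}$. Applying the hypothesis for each value of $x$ gives

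$$\mathbf E\|\tilde x-x\|_2^2\le 2m\cdot C\cdot\mathbf E\|x\|_2^2=4m^2C.$$

Now condition on the matrices. Let $B$ consist of the first $2m$ rows of $A_1$, and let $P$ be the orthogonal projection onto the column space of $B$. Its rank is at most $m$. The sketch is a function of $B^{\top}x=B^{\top}Px$, so $\tilde x$ is a function of $Px$. The Gaussian vector $x-Px$ has mean zero and is independent of $Px$. Hence

$$\mathbf E\|\tilde x-x\|_2^2=\mathbf E\|\tilde x-Px\|_2^2+\mathbf E\|x-Px\|_2^2\ge 2m-\operatorname{rank}P\ge m.$$

Averaging over the matrices yields $m\le4m^2C$. $\square$

### A.4. Analysis of the additive hash

**Proof of Theorem 3.2.** If $j\ne i$, choose $k$ with $j_k\ne i_k$. Then $h(j)-h(i)$ is the uniform element $g_k(j_k)-g_k(i_k)$ of $G$ plus an independent element, so it is uniform. Thus $\Pr[h(j)=h(i)]=1/M$, and (5) gives the mean and variance.

For the second statement, mode $k$ of $\mathcal A\otimes\mathcal B$ is indexed by pairs $(a_k,b_k)$, and the entries are $\mathcal A_a\mathcal B_b$. Expanding the convolution gives

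$$\sum_{u+v=t}\mathcal Y^{\mathcal A}_u\,\mathcal Y^{\mathcal B}_v=\sum_{a,b:\;h^{\mathcal A}(a)+h^{\mathcal B}(b)=t}s^{\mathcal A}(a)\,s^{\mathcal B}(b)\,\mathcal A_a\mathcal B_b.$$

This is the sketch of $\mathcal A\otimes\mathcal B$ defined by (3) and (7) with

$$s_k(a_k,b_k)=s_k^{\mathcal A}(a_k)\,s_k^{\mathcal B}(b_k),\qquad g_k(a_k,b_k)=g_k^{\mathcal A}(a_k)+g_k^{\mathcal B}(b_k).$$

These $2N$ functions are mutually independent. Two distinct pairs differ in at least one component. That component contributes an independent mean-zero factor to the product of their signs, and an independent uniform summand to the difference of their hashes. So $s_k$ satisfies (2) and $g_k$ has uniform differences, as required. $\square$
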